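# When Can Two Binary Classifiers Refute Their Own Error Independence?

Claude

*Autonomous unpublished manuscript*

This paper asks whether the votes of two binary classifiers can prove, without labels, that their errors on a sample were not independent. Independence is meant in the exact, finite-sample sense of algebraic ground truth inference (Anonymous; Corrada-Emmanuel et al., 2020), whose tests use at least three classifiers. We show that two can suffice, and that there is a sharp threshold. For samples of size about $N$, the fraction of vote tables that refute independence jumps from $0$ to $1$ as the odds ratio of the table passes $(\log N)^{\log 2}$.

Definitions come first. Theorem 1 then identifies the refuting tables as the irreducible elements of the semigroup of positive integer $2\times2$ matrices. Theorem 2 locates the threshold and its Gaussian window. Theorem 3 gives the fraction of refuting tables below the threshold, and Theorem 4 shows that their overall density is $(\log N)^{-1/2}$. These last two results are sharp up to powers of $\log\log N$. Two examples and a comparison with earlier work follow.

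## 1. Definitions

### 1.1. Observable vote tables

Number the labels $\alpha,\beta$ as $1,2$. The *vote table* is $M=(m_{ij})$, where $m_{ij}$ counts the items on which the first classifier voted $i$ and the second voted $j$. All our tables have positive entries. The *odds ratio* of $M$ is $m_{11}m_{22}/(m_{12}m_{21})$.

### 1.2. Answer keys and sample correlations

An assignment of true labels, or *key*, splits the table as $M=M^\alpha+M^\beta$, with nonnegative integer parts. Every such splitting comes from some key. If $M^\ell$ has total $n_\ell$, the sample error correlation on label $\ell$ is

$$\Gamma_{1,2,\ell}=\frac{m^\ell_{\ell\ell}}{n_\ell}-\phi_{1,\ell}\,\phi_{2,\ell}=\frac{\det M^\ell}{n_\ell^2},\tag{1}$$

where $\phi_{i,\ell}$ is the accuracy of classifier $i$ on that label.

### 1.3. The definition of a refuting table

A key is *independent* if both labels occur, both correlations vanish, and all four accuracies lie strictly between $0$ and $1$. Some such restriction on the accuracies is needed, because declaring one classifier perfect always makes both correlations vanish. A table is *refuting* if it has no independent key.

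No table would be refuting if fractional counts were allowed, so polynomial equations over the reals cannot detect this property. **Our question is how often the integrality of the counts alone rules out independence.**

### 1.4. Boxes of tables

Let $N\to\infty$ and put $L=\log\log N$. Here $\log$ is natural, and $\lg$ will denote the logarithm to base $2$. A *box* is a set

$$B=\{M: N_{ij}<m_{ij}\le 2N_{ij}\},\qquad N/(\log N)^2\le N_{ij}\le N .$$

Put $V=N_{11}N_{22}$ and $R=V/(N_{12}N_{21})$. Then $|B|\sim V^2/R$, and each table in $B$ has odds ratio within a factor $4$ of $R$. Let $\rho(B)$ be the fraction of tables in $B$ that are refuting. Implied constants are absolute unless stated otherwise.

We write $\tau(n)$ and $\sigma(n)$ for the number and sum of the divisors of $n$, and $\Omega(n)$ for its number of prime factors with multiplicity.

### 1.5. Lattices and Hecke operators

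Let $s,t>0$ with $st<1$. A real $2\times2$ matrix $X$ *qualifies* if its entries are positive and

$$x_{21}/x_{11}<s,\qquad x_{12}/x_{22}<t.$$

Let $G(s,t)$ be the set of lattices $X\mathbb Z^2$ with $X$ qualifying.

For squarefree $q$, let $\mathcal H_q$ be the space of pairs $(\Lambda,\Lambda')$ of plane lattices with $\Lambda'\subset\Lambda$ of index $q$, up to common scaling. It is isomorphic to $SL_2(\mathbb R)/\Gamma_0(q)$. For the Haar measure $d\,\mathrm{vol}=dx_{11}\,dx_{12}\,dx_{21}/|x_{11}|$, its volume is $\zeta(2)\sigma(q)$. Let $\nu_q$ be its invariant probability measure, and put $\nu=\nu_1$. We regard $G(s,t)$ as a subset of $\mathcal H_1$.

For $n$ coprime to $q$, the Hecke operator

$$T_nf(\Lambda,\Lambda')=\frac1{\sigma(n)}\sum_{[\Lambda:\Lambda'']=n}f(\Lambda'',\Lambda''\cap\Lambda')$$

commutes with $SL_2(\mathbb R)$. Uniformly in $q$, it satisfies

$$\Big\|T_nf-\int f\,d\nu_q\Big\|_2\le\tau(n)\,n^{-1/4}\|f\|_2\ll n^{-1/5}\|f\|_2 .\tag{2}$$

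This is the standard operator form of the bound of Gelbart and Jacquet (1978) toward the Ramanujan conjecture; see also Clozel, Oh and Ullmo (2001). It is our only input beyond classical estimates such as Mertens' theorem and the prime number theorem.

Finally, given a line $\xi_p\subset\mathbb F_p^2$ for each prime factor of a squarefree $d$, put

$$\Lambda_d=\{w\in\mathbb Z^2: w\bmod p\in\xi_p\text{ for all }p\mid d\}.$$

This lists each sublattice of index $d$ exactly once.

## 2. Theorem proofs

**Theorem 1** *A table $M$ has an independent key if and only if $M=XY$ for positive integer $2\times2$ matrices $X,Y$. If $\det M>0$, this happens if and only if some lattice between $M\mathbb Z^2$ and $\mathbb Z^2$ belongs to $G(m_{21}/m_{11},\,m_{12}/m_{22})$. In every factorization with $\det X>0$, the lattice $X\mathbb Z^2$ is such a lattice.*

By (1), a key is independent exactly when $M^\alpha$ and $M^\beta$ are positive and of rank one. A positive integer matrix of rank one is a positive integer column times a positive integer row. Collect the two columns in $X$ and the two rows in $Y$. This proves the first statement.

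Now let $\det M>0$. Exchanging the true labels if necessary, we may take $\det X>0$. The matrix $Y=X^{-1}M$ is integral exactly when $M\mathbb Z^2\subset X\mathbb Z^2$, and

$$(\det X)\,Y=\begin{pmatrix}x_{22}m_{11}-x_{12}m_{21}&x_{22}m_{12}-x_{12}m_{22}\\x_{11}m_{21}-x_{21}m_{11}&x_{11}m_{22}-x_{21}m_{12}\end{pmatrix}.$$

The off-diagonal entries are positive exactly when $X$ qualifies. Since $\det M>0$, a qualifying $X$ has positive determinant and also makes the diagonal entries positive. ∎

**Theorem 2** *Let $\Phi$ be the standard normal distribution function. Uniformly over boxes with $R\ge8$,*

$$\rho(B)=\Phi\!\left(\frac{\lg R-L}{\sqrt L}\right)+o(1).$$

The threshold is therefore $R=2^L=(\log N)^{\log2}$. The idea is that each divisor of $\det M$ supplies a lattice to try in Theorem 1. A trial succeeds with probability about $(\log R)/R$, and there are typically about $2^L$ divisors. The lattices are far from independent, since $k$ lines determine $2^k$ of them. Five lemmas deal with this, and they will also serve for Theorems 3 and 4.

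Put

$$z=e^{L^2},\qquad y=N^{1/L^2},\qquad\delta=z^{-1/100}.$$

Call a quantity *moderate* if it is at most $(\log N)^{O(1)}$, and *negligible* if it is $O(z^{-c})$ for an absolute $c>0$. A moderate multiple of a negligible quantity is negligible. Let $U$ be the set of $g\in SL_2(\mathbb R)$ with $\|g^{\pm1}-I\|<\delta$.

In Lemmas 1 and 3, $G=G(s,t)$, where $st\le\frac12$ and $s^{\pm1},t^{\pm1}$ are moderate. Put $G^+=UG$ and $G^-=\{\Lambda:U\Lambda\subset G\}$.

**Lemma 1** *The measure $\nu(G)$ depends only on $st$, is bounded away from $1$, and satisfies $\nu(G)\asymp st\log(1/st)$. Moreover, $\nu(G^+\setminus G^-)$ is negligible.*

*Proof.* Discard the null set of lattices with a nonzero vector on a coordinate axis. Call a qualifying basis *reduced* if $x_{12}<x_{11}$ and $x_{21}<x_{22}$. If it is not reduced, one column exceeds the other in both entries. Subtracting the smaller from the larger gives another qualifying basis. By discreteness this process ends at a reduced basis.

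That basis is unique. The columns of two qualifying bases $X,X'$ of one lattice span cones whose interiors both contain $(1,s)$. If the cones were not nested, $X^{-1}X'$ would have three positive entries and one negative entry, and its determinant could not be $1$. So we may assume $X'=X\gamma$ with $\gamma\in SL_2(\mathbb Z)$ nonnegative. If $\gamma\neq I$, one column of $\gamma$ dominates the other, and then $X'$ is not reduced.

Matrices in $SL_2(\mathbb R)$ with positive diagonal have coordinates

$$X=(1-uv)^{-1/2}\begin{pmatrix}r&v/r\\ur&1/r\end{pmatrix},\qquad d\,\mathrm{vol}=\frac{du\,dv\,dr}{r(1-uv)^2}.$$

The reduced bases are given by $0<u<s$, $0<v<t$ and $v<r^2<1/u$. Integrating over $r$ and putting $w=uv$ gives

$$\nu(G)=\frac1{2\zeta(2)}\int_0^{st}\frac{\log(st/w)\log(1/w)}{(1-w)^2}\,dw.\tag{3}$$

This has the stated order. It is valid and strictly increasing for all $st<1$, so it is bounded away from $1$ for $st\le\frac12$.

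A lattice of covolume $1$ in $G^+\setminus G^-$ has a basis that qualifies after one perturbation from $U$ and fails after another. The coordinates $(u,v)$ of that basis lie within $\delta(\log N)^{O(1)}$ of the boundary of $(0,s)\times(0,t)$. Such bases with $\delta\le r\le1/\delta$ have negligible volume. For other $r$, the lattice has a nonzero vector of length at most $\delta(\log N)^{O(1)}$. This case is also negligible, since lattices with a nonzero vector shorter than $\varepsilon$ have measure $O(\varepsilon^2)$. ∎

**Lemma 2** *Let $x=(\mathbb Z^2,\Lambda')\in\mathcal H_q$, and let $n\ge\max(z,q^{10})$ be coprime to $q$. Let $f,f^\pm$ be nonnegative measurable functions with moderate suprema, such that $f^-(gw)\le f(w)\le f^+(gw)$ for all $g\in U$ and $w\in\mathcal H_q$. Then, up to negligible errors,*

$$\int f^-\,d\nu_q\le T_nf(x)\le\int f^+\,d\nu_q.$$

*Proof.* For every $w\in Ux$ we have $T_nf^-(w)\le T_nf(x)\le T_nf^+(w)$. The map $g\mapsto gx$ is injective on $U$, so $\nu_q(Ux)\gg\delta^3/q^2$. Average over $Ux$, and use (2) and Cauchy–Schwarz. The error is at most $n^{-1/5}q\,\delta^{-3/2}(\log N)^{O(1)}$, which is negligible. ∎

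The next lemma is the central one. It says that the $2^k$ lattices created by one new prime all miss $G$ about as often as independent lattices would.

**Lemma 3** *Let $q$ be a product of $k=O(L)$ distinct primes greater than $z$, and fix any lines at these primes. Let $p\ge\max(z,q^{10})$ be another prime, and choose $\xi_p$ uniformly. Then, up to a negligible error,*

$$\Pr(\Lambda_{dp}\notin G\text{ for all }d\mid q)=(1-\nu(G))^{2^k}.$$

*Proof.* For measurable $A\subset\mathcal H_1$, let $E_q(A)$ be the set of $(\Lambda,\Lambda')\in\mathcal H_q$ such that no lattice between $\Lambda'$ and $\Lambda$, ends included, lies in $A$. Put $b(q)=\nu_q(E_q(A))$.

Let $p'\nmid q$ be prime. A random point of $\mathcal H_{qp'}$ amounts to a random $(\Lambda,\Lambda')\in\mathcal H_q$ and a uniform sublattice $\Lambda''\subset\Lambda$ of index $p'$. It lies in $E_{qp'}(A)$ exactly when both $(\Lambda,\Lambda')$ and $(\Lambda'',\Lambda''\cap\Lambda')$ lie in $E_q(A)$. By (2),

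$$b(qp')=\langle 1_{E_q(A)},T_{p'}1_{E_q(A)}\rangle=b(q)^2+O(p'^{-1/5}).$$

Starting from $b(1)=1-\nu(A)$ and adding one prime at a time, we get

$$b(q)=(1-\nu(A))^{2^k}+O(2^kz^{-1/5}).$$

The probability in the lemma is $T_p1_{E_q(G)}(\mathbb Z^2,\Lambda_q)$. Apply Lemma 2 with $f^\pm=1_{E_q(G^\mp)}$. Since $2^k$ is moderate, Lemma 1 lets us replace $\nu(G^\pm)$ by $\nu(G)$. ∎

For a table $M$, let $S(M)$ be the set of pairs $(p,\xi_p)$ such that $z<p\le y$ and $M\bmod p$ has rank one with column space $\xi_p$. We compare it with a model $S^*$. In the model, each prime $p\in(z,y]$ occurs independently with probability

$$\theta_p=(p+1)(p^2-1)/p^4$$

and carries an independent uniform line. This is the law for a uniform matrix modulo each prime. By Mertens' theorem,

$$\sum_{z<p\le y}\theta_p=L-4\log L+O(1).\tag{4}$$

In particular, $(|S^*|-L)/\sqrt L$ is asymptotically standard normal.

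**Lemma 4** *For uniform $M\in B$, the total variation distance between $S(M)$ and $S^*$ is $O((\log N)^{-30})$.*

*Proof.* Let $F$ be a function on finite sets with values in $[0,1]$. Möbius inversion gives $F(S)=\sum_{T\subset S}\hat F(T)$ with $|\hat F(T)|\le2^{|T|}$. Put $h=\lceil30L\rceil$ and keep only the terms with $|T|<h$. There is no error if $|S|<h$. Otherwise $\binom{|S|}{j}\le\binom hj\binom{|S|}{h}$ for $j\le h$, so the error is at most $3^h\binom{|S|}{h}$.

There are $N^{o(1)}$ possible sets $T$ with $|T|\le h$. For each, the event $T\subset S(M)$ is a congruence condition of modulus at most $y^h=N^{o(1)}$. Its probability is thus within $N^{-1+o(1)}$ of the model probability. Hence both the truncated sum and the error bound have the same means under the two laws, up to $N^{-1+o(1)}$. Finally,

$$3^h\,\mathbb E\binom{|S^*|}{h}\le(3L)^h/h!\le e^{-h}.\qquad∎$$

For $R\ge8$, define

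$$G_{\rm col}=G\Big(\frac{2N_{21}}{N_{11}},\frac{2N_{12}}{N_{22}}\Big),\qquad G_{\rm row}=G\Big(\frac{2N_{12}}{N_{11}},\frac{2N_{21}}{N_{22}}\Big).$$

Both have $st=4/R$, so they have the same measure $\mu\asymp(\log R)/R$. Every $M\in B$ has $V/2<\det M\le4V$. By Theorem 1 for $M$ and $M^{\mathsf T}$, a positive factorization $M=XY$ with $\det X>0$ satisfies

$$X\mathbb Z^2\in G_{\rm col},\qquad Y^{\mathsf T}\mathbb Z^2\in G_{\rm row}.\tag{5}$$

**Lemma 5** *Let $R\ge8$ and $V/2<D\le4V$. Let $B_D$ be the set of tables in $B$ with determinant $D$.*

*(a) We have $|B_D|\ll\sigma(D)/R$.*

*(b) Suppose $D=ee'$ with $e,e'\ge z$. The number of $M\in B_D$ whose columns lie in some index-$e$ sublattice of $\mathbb Z^2$ belonging to $G_{\rm col}$ is $O(\sigma(e)\sigma(e')\mu/R)$.*

*(c) Suppose $D=qP\in[1.5V,1.6V]$, with $q$ squarefree and $P\ge\max(z,q^{10})$ prime. Prescribe a column line and a row line at each $p\mid q$. The number of $M\in B_D$ with these column and row spaces is $\gg P/(R\,\sigma(q))$.*

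*Proof.* Let $J$ be the set of $g\in SL_2(\mathbb R)$ for which each $\sqrt D\,g_{ij}/N_{ij}$ lies in $(1,2]$. Define $J^+$ and $J^-$ using $(\frac12,3)$ and $(1.1,1.9)$ instead. Then $UJ^-\subset J$, $UJ\subset J^+$, and $\mathrm{vol}(J^+)\ll N_{12}N_{21}/D\ll1/R$.

In case (c) we also have $\mathrm{vol}(J^-)\gg1/R$. To see this, let $\sqrt D\,g_{11}/N_{11}$ range over $(1.2,1.3)$ and the two off-diagonal ratios over $(1.1,1.2)$. The determinant equation then puts the fourth ratio in $(1.15,1.49)$.

Given $x'=(\Lambda_0,\mathbb Z^2)\in\mathcal H_q$, put $F(w)=\#\{g\in J:gx'=w\}$, and define $F^\pm$ from $J^\pm$. Unfolding gives

$$\int F^\pm\,d\nu_q=\frac{\mathrm{vol}(J^\pm)}{\zeta(2)\sigma(q)}.$$

Two matrices counted at the same $w$ differ by an element of $SL_2(\mathbb Z)$ with moderate entries. So $F,F^\pm$ satisfy the hypotheses of Lemma 2.

For (a), take $q=1$ and apply Lemma 2 to $|B_D|=\sigma(D)\,T_DF(\mathbb Z^2)$.

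For (b), the count is at most

$$\sigma(e)\sigma(e')\,T_e\big(1_{G_{\rm col}}\cdot T_{e'}F\big)(\mathbb Z^2).$$

Apply Lemma 2 with the majorant $1_{G^+_{\rm col}}\cdot T_{e'}F^+$. By (2) and Lemma 1, its integral is $\mu\int F^+d\nu$ up to a negligible error.

For (c), prescribing the row space modulo $p$ is the same as prescribing the kernel. Let $w_p\in\mathbb Z^2$ span that kernel modulo $p$, and put $\Lambda_0=\mathbb Z^2+\sum_{p\mid q}\mathbb Z\,w_p/p$. Then $(P+1)T_PF(\mathbb Z^2,\Lambda_q)$ counts the matrices $M=\sqrt D\,g$, with $g\in J$, such that

$$M\Lambda_0=\Lambda'',\qquad M\mathbb Z^2=\Lambda''\cap\Lambda_q$$

for some $\Lambda''\subset\mathbb Z^2$ of index $P$. Each lies in $B_D$ and has the prescribed column spaces and kernels.

The main term $\int F^-d\nu_q$ is $\gg1/(R\sigma(q))$. As $q$ may be large, we need a relative error bound. We have $\|F^-\|_2^2\le(\log N)^{O(1)}/\sigma(q)$, and the set averaged over in Lemma 2 has measure $\gg\delta^3/\sigma(q)$. That proof therefore gives an error of at most $P^{-1/5}\delta^{-3/2}(\log N)^{O(1)}$. Since $\sigma(q)\ll qL\le P^{1/10}L$, this is a negligible fraction of the main term. ∎

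**The upper bound in Theorem 2.** For later use we allow any box. Let $\rho_+(B)$ be the fraction of its tables that are refuting and have positive determinant. Thus $\rho_+=\rho$ when $R\ge8$.

Put $R_*=\max(R,8)$, $t=N_{12}/(2N_{22})$, $s=1/(4R_*t)$ and $G=G(s,t)$. Then $s<m_{21}/m_{11}$ and $t<m_{12}/m_{22}$ throughout $B$. Every lattice $\Lambda_d$ built from $S(M)$ contains $M\mathbb Z^2$. By Theorem 1, all these lattices miss $G$ if $M$ is counted by $\rho_+$.

Let $K$ be the least integer with $2^K\nu(G)\ge\log L$. By Lemma 1,

$$K=\lg\frac{R_*\log L}{\log R_*}+O(1)=O(L).\tag{6}$$

Pass to $S^*$ by Lemma 4. If $|S^*|\ge K$, let $q$ be the product of its $K$ smallest primes, and let $r$ count its primes above $q^{10}$. Condition on all the primes, and on the lines at the primes dividing $q$. By Lemma 3, for each of the $r$ large primes $p$, the lattices $\Lambda_{dp}$ with $d\mid q$ all miss $G$ with probability at most $2/L$. These events are conditionally independent. Hence

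$$\rho_+(B)\le\Pr(|S^*|<K)+\mathbb E\big[(2/L)^r;\,|S^*|\ge K\big]+O((\log N)^{-30}).\tag{7}$$

Let $p_K$ be the largest prime factor of $q$. Given $q$, the primes above $p_K$ still occur independently with probabilities $\theta_p$. Since $q\le p_K^K$,

$$\sum_{p_K<p\le q^{10}}\theta_p\le\log K+O(1).\tag{8}$$

By Markov's inequality, more than $L^{1/4}$ of the primes in this range occur with probability $o(1)$. So (7) gives

$$\rho_+(B)\le\Pr(|S^*|\le K+L^{1/4})+o(1).$$

For $R\ge8$ we have $K=\lg R+O(\log L)$, and the central limit theorem gives the upper bound.

**The lower bound in Theorem 2.** We may assume $R\ge L^5$, since otherwise the main term is $o(1)$. We bound the fraction of tables $M=XY$ in $B$ with $\tau(\det M)\le R/L^4$. Write $e=\det X>0$ and $e'=\det Y$.

Suppose $e<z$. As $X$ qualifies with $st=4/R\le\frac12$, we have $x_{11}x_{22}\le2e$. There are at most $4x_{11}x_{22}/R$ such $X$ with a given diagonal. For each, the fraction of tables with both columns in $X\mathbb Z^2$ is $O(e^{-2})$. The total is

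$$\ll\frac1R\sum_{x_{11},x_{22}\le2z}\frac1{x_{11}x_{22}}\ll\frac{L^4}R\le\frac1L.$$

The case $e'<z$ follows by transposition.

For $e,e'\ge z$, use Lemma 5(b) and $\sigma(e)\sigma(e')\ll L^2V$. There are at most $4V$ determinants, each with at most $R/L^4$ divisors. After dividing by $|B|$, the contribution is $O(R\mu/L^2)=O(1/L)$. Therefore

$$\rho(B)\ge\Pr\big(\tau(\det M)\le R/L^4\big)-o(1).\tag{9}$$

Let $a(D)$ be $\Omega(D)$ minus the number of primes in $(z,y]$ that divide $D$ exactly once. Mertens' theorem gives $\sum_{D\le4V}a(D)\ll V\log L$. So $a(D)>L^{1/4}$ for only $o(V)$ values of $D$. By Lemma 5(a), each value has probability $O(\sigma(D)/(DV))$. Cauchy–Schwarz and the classical bound $\sum_{D\le4V}(\sigma(D)/D)^2\ll V$ show that the exceptional values have total probability $o(1)$.

If $p$ divides $\det M$ exactly once, then $M$ has rank one modulo $p$. So with probability $1-o(1)$,

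$$\lg\tau(\det M)\le\Omega(\det M)\le|S(M)|+L^{1/4}.$$

Now (9), Lemma 4 and the central limit theorem complete the proof. ∎

**Theorem 3** *Let $\Pi(k)=e^{-L}\sum_{j\le k}L^j/j!$. Uniformly over boxes with $R\ge8$,*

$$\rho(B)=L^{O(1)}\,\Pi(k),\qquad k=\Big\lfloor\lg\frac{R\log L}{\log R}\Big\rfloor.$$

*In particular, for fixed $R\ge8$,*

$$\rho(B)=\frac{(\log\log N)^{\lg\log\log\log N+O_R(1)}}{\log N},\tag{10}$$

*and for $R=(\log N)^{\lambda\log2}$ with fixed $0<\lambda<1$,*

$$\rho(B)=(\log N)^{-(\lambda\log\lambda-\lambda+1)}L^{O_\lambda(1)}.\tag{11}$$

The two special cases follow from the general formula by Stirling's approximation.

**The upper bound.** Return to (7). By (4) and (8),

$$\mathbb E\big[(2/L)^r\mid q\big]=\prod_{q^{10}<p\le y}\Big(1-\theta_p+\frac{2\theta_p}L\Big)\ll K\prod_{p_K<p\le y}(1-\theta_p)=K\Pr(|S^*|=K\mid q).$$

Also, by (4),

$$\Pr(|S^*|=j)\le\prod_p(1-\theta_p)\cdot\frac1{j!}\Big(\sum_p\frac{\theta_p}{1-\theta_p}\Big)^j\ll L^4e^{-L}\frac{L^j}{j!}.$$

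So for every box,

$$\rho_+(B)\ll L^5\,\Pi(K).\tag{12}$$

When $R\ge8$ we have $K=k+O(1)$. Since $\Pi(j+1)\le(1+L)\Pi(j)$, the upper bound follows.

**The lower bound.** Put $\kappa=\min(k,\lfloor L\rfloor)$. Then $\Pi(k)\le L^{O(1)}e^{-L}L^\kappa/\kappa!$ and $2^\kappa\mu\ll\log L$. We construct refuting tables of determinant $qP$, where $q$ has $\kappa$ prime factors and $P$ is a large prime.

Let $\kappa_0$ be the largest integer in $[0,\kappa]$ with $(2^{\kappa_0}-1)\mu\le\frac14$, and put $j=\kappa-\kappa_0$. Maximality gives $2^j\ll\log L$. Call a squarefree number $q=q_0p_1\cdots p_j$ *admissible* if its prime factors lie in $(z,y]$, the factor $q_0$ has $\kappa_0$ of them, and the primes $p_i$ satisfy $p_i\ge(q_0p_1\cdots p_{i-1})^{10}$.

*Step 1: for admissible $q$ and uniform lines,*

$$\Pr(\Lambda_d\notin G_{\rm col}\text{ for all }d\mid q)\ge L^{-O(1)},\tag{13}$$

*and likewise for $G_{\rm row}$.*

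First, $\mathbb Z^2\notin G_{\rm col}$, because a positive integer matrix of determinant $1$ has $x_{12}x_{21}/(x_{11}x_{22})\ge\frac12$. For $d\mid q_0$ with $d>1$, Lemmas 1 and 2 give

$$\Pr(\Lambda_d\in G_{\rm col})=T_d1_{G_{\rm col}}(\mathbb Z^2)\le2\mu.$$

So all the lattices with $d\mid q_0$ miss with probability at least $\frac12$.

Now reveal the lines at $p_1,\dots,p_j$ in order. As $\mu$ is bounded away from $1$, we have $(1-\mu)^{2^\kappa}\ge L^{-O(1)}$, which dominates negligible errors. By Lemma 3, the new lattices at step $i$ all miss with conditional probability at least $\frac12(1-\mu)^{2^{\kappa_0+i-1}}$. The product of these bounds is at least $2^{-j-1}(1-\mu)^{2^\kappa}$, proving (13).

*Step 2: the admissible numbers satisfy*

$$\sum_q\frac1q\ge L^{-O(1)}\frac{L^\kappa}{\kappa!}.\tag{14}$$

Put $\Delta=L/(2\kappa)\ge\frac12$, and

$$c_0=L-3\log L-j(\Delta+3),\qquad c_i=c_0+\log L+3+(i-1)(\Delta+3)\quad(1\le i\le j).$$

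Choose the primes of $q_0$ with $2\log L<\log\log p\le c_0$. Choose $p_i$ with $c_i<\log\log p_i\le c_i+\Delta$. These ranges are disjoint and lie in $(z,y]$. By induction,

$$\log(q_0p_1\cdots p_{i-1})\le2e^{c_i-3}<e^{c_i}/10,$$

so $q$ is admissible.

By Mertens' theorem, each $p_i$ contributes a reciprocal sum of at least $L/(4\kappa)$. Forbidding repeated primes in $q_0$ lowers each reciprocal sum by at most $L/z$. Hence

$$\sum_{q_0}\frac1{q_0}\ge\frac{L^{\kappa_0}}{\kappa_0!}\Big(1-\frac j{2\kappa}-O\Big(\frac{\log L}L\Big)\Big)^{\kappa_0}\ge L^{-O(1)}\frac{L^{\kappa_0}}{\kappa_0!}.$$

Since $\kappa!/\kappa_0!\ge(\kappa/e)^j$ and $(4e)^j\le L^{O(1)}$, we obtain (14).

*Step 3: counting the tables.*

An admissible $q$ is at most $N^{1/L}$. There are $\gg V/(q\log N)$ primes $P$ with $qP\in[1.5V,1.6V]$, and all of them exceed $N$. For each, choose column lines whose lattices all miss $G_{\rm col}$, and row lines whose lattices all miss $G_{\rm row}$. By (13) there are at least $L^{-O(1)}\sigma(q)^2$ choices. Lemma 5(c) then supplies at least $L^{-O(1)}V/R$ tables of determinant $qP$.

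All these tables are refuting. In a positive factorization with $\det X>0$, one of $\det X$ and $\det Y$ is a divisor $d$ of $q$. In the first case $X\mathbb Z^2$ is the lattice $\Lambda_d$ of the column lines. In the second, $Y^{\mathsf T}\mathbb Z^2$ is the lattice $\Lambda_d$ of the row lines. Both contradict (5).

Different pairs $(q,P)$ give different determinants. Summing with (14) and dividing by $|B|\sim V^2/R$ gives

$$\rho(B)\ge L^{-O(1)}\frac{L^\kappa}{\kappa!\,\log N}.\qquad∎$$

The upper bound also holds under ordinary random sampling, whatever the true error correlations are.

**Corollary** *Draw $N$ items independently from a fixed law whose matrix $(\pi_{ij})$ of voting probabilities is positive and nonsingular. The resulting table is refuting with probability at most $L^{\lg\log L+O_\pi(1)}/\log N$.*

*Proof.* Exchanging columns preserves refutation, so assume $\det\pi>0$. Outside an event of exponentially small probability, $M$ has positive determinant and lies in the box with $N_{ij}=\frac23N\pi_{ij}$. The proof of (12) used the law of $M$ only through Lemma 4, so it suffices to recover that lemma.

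Modulo $Q=N^{o(1)}$, each nontrivial character of $(m_{11},m_{12},m_{21})$ has mean of modulus at most $e^{-cN/Q^2}$, with $c=c(\pi)>0$. So $M\bmod Q$ is uniform on the matrices with entry sum $N$, up to total variation $O(1/N)$. The proof of Lemma 4 then compares $S(M)$ with the corresponding model with independent primes.

At $p\nmid N$, this model gives probability $p^{-2}$ to every line except $w_1+w_2=0$, which does not occur. It is thus within $O(p^{-2})$ of $S^*$ at that prime. At most $\log N$ primes above $z$ divide $N$, and each contributes $O(1/z)$. The total distance between the models is negligible. ∎

**Theorem 4** *Among all tables with entries in $\{1,\dots,N\}$, the number that are refuting is*

$$\frac{N^4}{\sqrt{\log N}}\,(\log\log N)^{O(1)}.$$

*Equivalently, this is the number of such matrices that are not a product of two positive integer $2\times2$ matrices.*

Tables that are singular, or have an entry below $N/\log N$, form a fraction $O(1/\log N)$. By exchanging columns, it suffices to count the remaining tables of positive determinant. Cover them by $O(L^4)$ boxes, with each $N_{ij}$ of the form $N/2^a$. A box has $O(N^4/R_*)$ elements.

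For a Poisson variable $Z$ of mean $L$, equation (6) gives

$$\Pi(K)\le2^K\,\mathbb E\,2^{-Z}=2^Ke^{-L/2}\ll R_*(\log L)(\log N)^{-1/2}.$$

By (12), each box therefore contributes at most $N^4(\log N)^{-1/2}L^{O(1)}$. This proves the upper bound.

For the lower bound, take $R=2^{L/2}$, $N_{11}=N_{22}=N/2$ and $N_{12}=N_{21}=N/(2\sqrt R)$. This box has $\asymp N^4(\log N)^{-(\log2)/2}$ elements. By (11) with $\lambda=\frac12$, a fraction $(\log N)^{-1/2+(\log2)/2}L^{O(1)}$ of them are refuting. ∎

## 3. Worked examples

If $M=XY$ has odds ratio $R_M>1$ and $\det X>0$, Theorem 1 gives

$$\det X>(R_M-1)\,x_{12}x_{21},\qquad\det Y>(R_M-1)\,y_{12}y_{21}.\tag{15}$$

### 3.1. Removing one item

The following table of 97 items has an independent key:

$$\begin{pmatrix}36&13\\11&37\end{pmatrix}=\begin{pmatrix}35&7\\5&1\end{pmatrix}+\begin{pmatrix}1&6\\6&36\end{pmatrix}.$$

Remove one item from the lower right cell. The determinant becomes the prime $1153$, while (15) requires both factors to have determinant above $8$. The new table is refuting.

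### 3.2. The `spambase` counts

Sum Table 4 of Anonymous over the true label and over classifiers 1 and 4. The support vector machine and the decision tree then have

$$M=\begin{pmatrix}2564&841\\283&453\end{pmatrix},\qquad\det M=7\cdot131927,\qquad R_M>4.88.$$

The number $131927$ is prime. By (15), one factor must have determinant $7$, off-diagonal entries $1$, and diagonal product $8$.

That factor cannot be $X$, since Theorem 1 requires $x_{11}>2564/283>9$. If it is $Y$, then $y_{11}>2564/841$ and $y_{22}>453/283$, which forces $y_{11}=4$ and $y_{22}=2$. But then $x_{11}=4287/7$ is not an integer. So these two classifiers refute their own independence, with no labels and no third classifier.

## 4. Comparison to previous work

### 4.1. Anonymous; Corrada-Emmanuel et al.

The sample definition of independence, and the question of testing it without labels, come from Anonymous and Corrada-Emmanuel et al. (2020); see also Corrada-Emmanuel (2024). Their test rejects when the solution for three classifiers is irrational. For two classifiers the solutions form a variety of positive dimension, and that test is unavailable. Theorem 1 accounts for every integrality constraint. Theorems 2 to 4 therefore describe the most powerful test for a pair that never rejects a table having an independent key.

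### 4.2. Gouveia and Wiebe; Bell, Foster, Reidenbach, and Semukhin

Gouveia and Wiebe (2026) express nonnegative integer factorizations of rank two through lattice points in plane cones. Theorem 1 is an elementary statement of the same kind. Bell et al. (2026) study how to decide whether a small nonnegative integer matrix factors. Baeth et al. (2011) study factorization in semigroups of integer matrices, and Afifurrahman (2023) bounds the number of products of bounded integer matrices with arbitrary signs. We know of no earlier threshold or density estimate for the irreducible positive matrices.

### 4.3. Erdős and Hall; Clozel, Oh, and Ullmo

The closest analogue of Theorem 2 is due to Erdős and Hall (1976). They found a Gaussian transition at moduli near $2^{\log\log N}$ for the divisors of an integer to cover the reduced residue classes. Squaring the uncovered fraction with each new random element, as in Lemma 3, is an idea from random subset sums in abelian groups (Erdős and Rényi, 1965). Here a Hecke operator replaces the random translation.

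Lemma 2 is the usual passage from mean-square to pointwise equidistribution, as in Clozel, Oh and Ullmo (2001). Lemma 4 is a form of the model of Kubilius (1964). The integral (3) is the normalized Rogers dilogarithm of $st$, and Bridgeman (2011) carries out a closely related volume computation.

Our arguments do not determine the powers of $\log\log N$ in Theorems 3 and 4. Under independent sampling we have proved only the upper bound.

## References

Afifurrahman, M. Some counting questions for matrix products. arXiv:2306.04885, 2023.

Anonymous. Supplement: Algebraic ground truth inference for possibly independent binary classifiers via data moments. Manuscript.

Baeth, N., Ponomarenko, V., Adams, D., Ardila, R., Hannasch, D., Kosh, A., McCarthy, H., and Rosenbaum, R. Number theory of matrix semigroups. *Linear Algebra Appl.*, 434:694–711, 2011.

Bell, P. C., Foster, E., Reidenbach, D., and Semukhin, P. Factorisability of low dimensional non-negative integer matrices. arXiv:2609.26033, 2026.

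Bridgeman, M. Orthospectra of geodesic laminations and dilogarithm identities on moduli space. *Geom. Topol.*, 15:707–733, 2011.

Clozel, L., Oh, H., and Ullmo, E. Hecke operators and equidistribution of Hecke points. *Invent. Math.*, 144:327–351, 2001.

Corrada-Emmanuel, A. Algebraic evaluation theorems. arXiv:2412.16238, 2024.

Corrada-Emmanuel, A., Pantridge, E., Zahrebelski, E., Chaganti, A., and Simeonov, S. Independence tests without ground truth for noisy learners. arXiv:2010.15662, 2020.

Erdős, P. and Hall, R. R. Proof of a conjecture about the distribution of divisors of integers in residue classes. *Math. Proc. Cambridge Philos. Soc.*, 79:281–287, 1976.

Erdős, P. and Rényi, A. Probabilistic methods in group theory. *J. Analyse Math.*, 14:127–138, 1965.

Gelbart, S. and Jacquet, H. A relation between automorphic representations of GL(2) and GL(3). *Ann. Sci. École Norm. Sup.*, 11:471–542, 1978.

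Gouveia, J. and Wiebe, A. Matrices of nonnegative integer rank two. arXiv:2602.05957, 2026.

Kubilius, J. *Probabilistic Methods in the Theory of Numbers*. American Mathematical Society, 1964.
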